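# Learning of space-time patterns and an energy-entropy law in linear anti-Hebbian networks with a continuum of time lags

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper determines the limiting behavior, under slow learning, of a recurrent functional-differential network that practices arbitrary space-time patterns. During a trial $0\le s\le T$ the network obeys

$$x_i'(s)=-\alpha x_i(s)-\sum_{j=1}^n\int_0^s z_{ji}(s,\tau)\,x_j(s-\tau)\,d\tau+I_i(s)\tag{1}$$

and

$$\partial_s z_{ji}(s,\tau)=\varepsilon\big[-T^{-1}z_{ji}(s,\tau)+c\,x_j(s-\tau)\,x_i(s)\big],\tag{2}$$

where $i,j=1,\dots,n$, $0\le\tau\le T$, and $\alpha,c,\varepsilon>0$. Each trial starts from rest, with $x(s)=0$ for $s\le0$, while the weights $z_{ji}$ pass from one trial to the next. Signals are linear, and every cell is joined to every cell, itself included, at every lag. The feedback in (1) carries a minus sign, so that positive correlation strengthens inhibition. Such learning is called anti-Hebbian. The weights themselves may have either sign.

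We prove that the averaged form of (1) and (2) has one equilibrium, which attracts every solution exponentially. No restriction is placed on the number of cells, the gain $c$, or the shape and size of the square integrable inputs. For independent, identically distributed trials of bounded energy and suitably decreasing $\varepsilon$, the network itself converges almost surely. In the limit of long trials, for inputs with bounded spectrum, the weights determine all cross-correlations of the input. At high intensity, the energy that the input then transfers to the network determines a Rényi entropy of its spectrum to within one bit.

The questions come from Grossberg [1], whose theory is developed in [2], [3]. His limit theorem requires nonnegative signal coefficients, a bounded solution, and a single *spatial* pattern $I_i=\theta_iC$. He handles a space-time pattern by cutting it into nearly spatial pieces, each with its own sampling cell. He also argues heuristically that excitatory feedback makes the total activity increase with $\Omega=\sum\theta_i^2$, so that the transfer of energy depends on the order in the input. System (1)–(2) uses his cross-correlation law with the sign of feedback that his theorem excludes. Nothing is claimed here about excitatory learning or signal thresholds.

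Anti-Hebbian feedback goes back to [4], [5], and a version with lags appears in [6]. When there are no lags and the activities settle between inputs, the averaged law is the gradient flow of a convex function. Its convergence to the cube root of a covariance matrix is proved in [7]; see also [8], where feedforward weights learn as well. That argument needs a symmetric response to inputs, whereas the response of (1) is causal. Convergence theorems that retain the dynamics of the activities assume slow inputs or weak coupling [9]–[11]. Related recursions in prediction theory, which have no decay term, converge under a positive-real condition on the input model [12] and can fail without it [13]. I know of no earlier global convergence theorem for a recurrent correlation network that allows time lags, arbitrary space-time inputs and arbitrary gain together.

**2. Main results.** Let $z(\tau)$ be the matrix with $(i,j)$ entry $z_{ji}(\tau)$. Such kernels form the Hilbert space $\mathcal K=L^2([0,T];\mathbb R^{n\times n})$, matrices having the Euclidean norm. Let $\mathcal H$ be the Hilbert space of random $\mathbb R^n$-valued functions on $[0,T]$ with $\|x\|^2=\mathbb E\int|x(s)|^2ds<\infty$. An input $I\in\mathcal H$ may be one pattern, a finite repertoire, or a random process. Averaging (2) over a trial gives

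$$x'+\alpha x+z*x=I,\qquad x(0)=0,\tag{3}$$

and

$$\dot z=-z+cR[x],\qquad R[x](\tau)=\mathbb E\int x(s)\,x(s-\tau)^{\mathsf T}ds .\tag{4}$$

The dot refers to a slow time $t$, which advances by $\varepsilon$ per trial. The solution of (3) is written $x=G_zI$ and called the response.

We also allow $T=\infty$. Kernels then live on $[0,\infty)$ and signals on $\mathbb R$. Put $\hat x(\omega)=\int x(s)e^{-i\omega s}ds$ and $\operatorname{Re}B=(B+B^*)/2$, and take all frequency integrals with respect to $d\omega/2\pi$. The *spectrum* of $x$ is $S_x=\mathbb E\,\hat x\hat x^*$. Equation (3) now means

$$\hat x=D^{-1}\hat I,\qquad D(\omega)=(i\omega+\alpha)\mathbf 1+\hat z(\omega).\tag{5}$$

Whenever $T=\infty$ we assume that $S=S_I$ is bounded, say $S\le m^2\mathbf 1$. Equation (4) then depends on $I$ only through $S$. Every bounded integrable spectral density of a real stationary process is such an $S$: take $\hat I$ to be $\sqrt n$ times a uniformly chosen column of $S^{1/2}$.

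If $T<\infty$, every kernel is called *admissible*. If $T=\infty$, a kernel is admissible when $\operatorname{Re}\hat z\ge0$ almost everywhere. The untrained state $z=0$ is always admissible.

**THEOREM 1.** *Let $\alpha,c>0$ and $I\in\mathcal H$, with $S_I\le m^2\mathbf 1$ if $T=\infty$. Then (4) has exactly one admissible equilibrium $z_*$. Every admissible initial value has a unique admissible solution for $t\ge0$, and this solution converges to $z_*$. More precisely,*

(a) *if $T<\infty$, then for every $r$ there are $K,\kappa>0$ such that*

$$\|z(t)-z_*\|\le Ke^{-\kappa t}\|z(0)-z_*\|\quad\text{whenever }\|z(0)\|\le r;$$

(b) *if $T=\infty$, then $\|z(t)-z_*\|=O(e^{-\kappa t})$, where $2\kappa=\alpha^3/(\alpha^3+cm^2)$.*

Heuristically, strong delayed inhibition might be expected to make the weights oscillate, or to trap them in a state that depends on their history. Neither happens. The conclusion carries over to the unaveraged network, and boundedness is proved along the way.

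**THEOREM 2.** *Let $T<\infty$. Let the inputs on successive trials be independent copies of $I$, where $\int_0^T|I|^2ds\le b^2$ almost surely. On trial $k$ let (1) and (2) run with a prescribed rate $0<\varepsilon_k\le\frac12\min(1,\alpha T)$. Let $z_k$ be the kernel at the start of that trial, with $z_0\in\mathcal K$ arbitrary.*

(a) *If $\sum\varepsilon_k=\infty$ and $\sum\varepsilon_k^2<\infty$, then $z_k\to z_*$ almost surely.*

(b) *If $\varepsilon_k=\varepsilon$, then $\mathbb E\|z_k-z_*\|^2\le K(e^{-\kappa\varepsilon k}+\varepsilon)$, with $K,\kappa>0$ independent of $k$ and $\varepsilon$.*

Put $x_*=G_{z_*}I$. The *energy transfer* is the work done by the input on the trained network,

$$\mathcal E=\langle I,x_*\rangle=\mathbb E\int\sum_iI_i(s)\,x_{*i}(s)\,ds .$$

The next result shows that the case $T=\infty$ describes long trials.

**PROPOSITION 1.** *Let $I_T$ be either*

(i) *a fixed square integrable input, supported in a bounded subinterval of $[0,\infty)$, with spectrum $S$; or*

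(ii) *the restriction to $[0,T]$ of $T^{-1/2}U$, where $U$ is a stationary process with mean zero and bounded integrable spectral density $S$.*

*As $T\to\infty$, the equilibrium for $I_T$ on trials of length $T$, extended by zero, converges uniformly to the equilibrium for $T=\infty$ and spectrum $S$. The energy transfers also converge.*

The limiting weights store the input in the following sense.

**PROPOSITION 2.** *If $T=\infty$, then $z_*$ determines the input spectrum by*

$$S=\frac2c\,D\,(\operatorname{Re}\hat z_*)\,D^*,\tag{6}$$

*where $D$ is formed from $z_*$. Among nonrandom patterns of finite duration whose transforms $\hat I_1,\dots,\hat I_n$ have no common complex zero, $z_*$ determines the pattern itself up to sign and a shift of time.*

The condition on zeros holds, for example, if two cells receive rectangular pulses of incommensurable lengths. The whole time course at every cell is then stored without added sampling cells. This is a statement about storage; no mechanism of recall is asserted.

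To state the energy-entropy law, write $S=P\sigma$, where $\int\operatorname{tr}\sigma=1$ and $P>0$ is the intensity. The matrix density $\sigma$ distributes the input over spatial directions and frequencies. Its Rényi entropy of order $2/3$, in bits, is

$$h(\sigma)=3\log_2\int\operatorname{tr}\,\sigma(\omega)^{2/3}\ \in(-\infty,\infty].$$

**THEOREM 3.** *Let $T=\infty$, and fix $\alpha$, $c$ and a bounded $\sigma$. Then*

$$\log_2\frac{c\,\mathcal E^3}{P^2}\le h(\sigma)+1\ \text{ for every }P>0,\qquad\liminf_{P\to\infty}\,\log_2\frac{c\,\mathcal E^3}{P^2}\ge h(\sigma)-1.$$

The margin of one bit is the same for all $n$, $\alpha$, $c$ and $\sigma$. Heuristically, the network cancels what is orderly in its input and absorbs energy from the rest. Suppose, for instance, that $\sigma=f(\omega)\Theta$ with $\operatorname{tr}\Theta=1$. Then $h(\sigma)$ is the entropy of $f$ plus a spatial term. That term ranges from $0$, for one spatial pattern, to $\log_2n$, for uncorrelated cells driven equally.

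For spatial patterns there is a monotonicity law at every intensity.

**PROPOSITION 3.** *Under the hypotheses of Theorem 1, let $I_i=\theta_iC$, where $\theta_i\ge0$, $\sum\theta_i=1$ and $C\ne0$. Then $x_{*i}=\theta_i\bar x$ and $z_{*ji}=\theta_j\theta_i\zeta$, with scalar functions $\bar x,\zeta\neq0$. For fixed $C$, the norm of the total activity $\bar x$ is a strictly decreasing function of $\Omega=\sum\theta_i^2$.*

Thus the limiting ratios $z_{*ji}/\sum_kz_{*jk}$ equal $\theta_i$ wherever they are defined, as in [1]. The dependence on $\Omega$ suggested there also holds, reversed along with the sign of the feedback.

The full range of lags cannot be replaced by one lag.

**PROPOSITION 4.** *Let $n=1$, $T=3$ and $\alpha>0$. There is a smooth nonrandom input such that, for all large $c$, the system*

$$x'(s)+\alpha x(s)+\zeta x(s-1)=I(s),\qquad\dot\zeta=-\zeta+cR[x](1),$$

*with $x(s)=0$ for $s\le0$, has solutions converging to different limits.*

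**3. Correlations and responses.** For $a\in\mathcal K$ put

$$(a^\dagger x)(s)=\int a(\tau)^{\mathsf T}x(s+\tau)\,d\tau .$$

When $T<\infty$, signals are extended by zero inside integrals, and $a*x$ and $a^\dagger x$ are restricted to $[0,T]$. Define

$$q_z(a)=\langle a,z*a\rangle\quad(T<\infty),\qquad q_z(a)=\int\operatorname{tr}\big(\hat a^*(\operatorname{Re}\hat z)\hat a\big)\quad(T=\infty).$$

In the first case $|q_z(a)|\le\sqrt T\|z\|\|a\|^2$. In the second, $q_z\ge0$ for admissible $z$. Call $x\in\mathcal H$ *$M$-bounded* if $T\|x\|^2\le M^2$ in the first case, and if $S_x\le M^2\mathbf 1$ in the second.

**LEMMA 1.** *Let $x,y$ be $M$-bounded and $a\in\mathcal K$. Then $R[x]$ is admissible, the norms of $a*x$ and $a^\dagger x$ are at most $M\|a\|$, and*

$$\langle a*x,y\rangle=\langle x,a^\dagger y\rangle,\qquad\langle a,R[x]\rangle=\langle a*x,x\rangle,\tag{7}$$

$$\|R[x]-R[y]\|\le2M\|x-y\|,\tag{8}$$

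$$q_{R[x]}(a)\ge\tfrac12\|a^\dagger x\|^2.\tag{9}$$

PROOF. Extend $R[x]$ to negative lags by $\tilde R(-\tau)=R[x](\tau)^{\mathsf T}$. If $T=\infty$, the transform of $\tilde R$ is $S_x\in L^1\cap L^\infty$. Hence $R[x]\in\mathcal K$ and

$$2\operatorname{Re}\widehat{R[x]}=S_x.\tag{10}$$

The transforms of $a*x$ and $a^\dagger x$ are $\hat a\hat x$ and $\hat a^*\hat x$. Plancherel's theorem gives the norm bounds, (7), and equality in (9).

If $T<\infty$, the norm bounds follow from Young's inequality and (7) from Fubini's theorem. Since $\tilde R(\tau-\tau')=\mathbb E\int_{\mathbb R}x(s+\tau)x(s+\tau')^{\mathsf T}ds$,

$$2q_{R[x]}(a)=\int_0^T\!\!\int_0^T\operatorname{tr}\big(a(\tau)^{\mathsf T}\tilde R(\tau-\tau')a(\tau')\big)\,d\tau\,d\tau'=\mathbb E\int_{\mathbb R}\Big|\int_0^Ta(\tau)^{\mathsf T}x(s+\tau)\,d\tau\Big|^2ds .$$

Restricting $s$ to $[0,T]$ gives (9).

In both cases (7) yields $\langle a,R[x]-R[y]\rangle=\langle x-y,\ a^\dagger x+a*y\rangle$, which proves (8). ∎

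The operator $G_z$ can also be applied to a kernel, one column at a time.

**LEMMA 2.** *For admissible $z$, $G_z$ is an injective bounded operator on $\mathcal H$ and on $\mathcal K$. It is strongly continuous in $z$ and uniformly bounded for $z$ in bounded sets. On such sets the responses $G_zI$ are $M$-bounded with a common $M$; if $T=\infty$, one can take $M=m/\alpha$. For $f\in\mathcal K$ and $a=G_zf$,*

$$\langle a,f\rangle\ge\alpha\|a\|^2+q_z(a).\tag{11}$$

*If $x=G_zI$ and $\tilde x=G_{\tilde z}I$, then*

$$\tilde x-x=a*x,\qquad\text{where }a=G_{\tilde z}(z-\tilde z)\in\mathcal K.\tag{12}$$

PROOF. If $T<\infty$, (3) is a linear Volterra equation, and $G_z$ is convolution on the left by its resolvent. Gronwall's inequality gives the bounds and the continuity. Multiplying $a'+\alpha a+z*a=f$ by $a$ and integrating gives (11), after the term $\frac12|a(T)|^2$ is dropped. The same calculation applies in $\mathcal H$.

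If $T=\infty$, then $\operatorname{Re}D\ge\alpha\mathbf 1$, so $D^{-1}$ has operator norm at most $1/\alpha$. The Laplace transform $Z(p)$ of $z$ is the Poisson integral of $\hat z$, and therefore $\operatorname{Re}Z(p)\ge0$ for $\operatorname{Re}p>0$. Thus $((p+\alpha)\mathbf 1+Z(p))^{-1}$ is bounded and analytic there. By the Paley–Wiener theorem $G_z$ preserves $\mathcal K$, and on functions supported in $[0,\infty)$ it agrees with the Volterra solution. Convergence of kernels in $\mathcal K$ makes the bounded multipliers $D^{-1}$ converge in measure, which gives strong continuity. Plancherel's theorem gives equality in (11).

Finally, subtraction of the equations for $x$ and $\tilde x$ gives $\tilde x-x=G_{\tilde z}((z-\tilde z)*x)$. Associativity gives (12). ∎

Formula (12) is where the full range of lags is used. A change of response is produced by filtering the old response with a kernel $a$ that lies in the same space as the weights. We may therefore take the inner product of the learning law with $a$.

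**LEMMA 3.** *Let $z,\tilde z$ be admissible, with responses $x,\tilde x$. Suppose that $z=cR[x]+w$ and $\tilde z=\tilde cR[\tilde x]$, where $c,\tilde c>0$. With $a$ as in (12),*

$$(\tilde c-c)\big(\|\tilde x\|^2-\|x\|^2\big)+c\|\tilde x-x\|^2+2\alpha\|a\|^2\le2\langle a,w\rangle.\tag{13}$$

*In particular, if $\tilde c=c$, then*

$$\|\tilde x-x\|^2\le\|w\|^2/(2\alpha c).\tag{14}$$

PROOF. Put $d=\tilde x-x=a*x$. By (7),

$$\langle a,R[x]\rangle=\langle d,x\rangle,\qquad\langle a,R[\tilde x]\rangle=\langle x+d,a^\dagger\tilde x\rangle=\langle d,\tilde x\rangle+\langle d,a^\dagger\tilde x\rangle .$$

By (11) and (9), $2\langle a,z-\tilde z\rangle\ge2\alpha\|a\|^2+\tilde c\|a^\dagger\tilde x\|^2$. Hence

$$2\langle a,w\rangle\ge2\alpha\|a\|^2+\tilde c\big(\|a^\dagger\tilde x\|^2+2\langle d,a^\dagger\tilde x\rangle\big)+2\tilde c\langle d,\tilde x\rangle-2c\langle d,x\rangle .$$

The expression in parentheses is at least $-\|d\|^2$. With $\Delta=\|\tilde x\|^2-\|x\|^2$, we have $2\langle d,\tilde x\rangle=\Delta+\|d\|^2$ and $2\langle d,x\rangle=\Delta-\|d\|^2$. This proves (13). Since $2\langle a,w\rangle-2\alpha\|a\|^2\le\|w\|^2/(2\alpha)$, (14) follows. ∎

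**4. The limit theorem.** The proof compares the present response with all earlier responses. Functionals of the history of this kind are familiar in viscoelasticity [14]. The idea of testing a dissipative inequality on velocities comes from the theory of stable games [15], [16].

PROOF OF THEOREM 1. *Existence and boundedness.* By (8) and (12), the map $z\mapsto R[G_zI]$ is Lipschitz on bounded sets of admissible kernels. If $T=\infty$, it is globally Lipschitz and maps the closed convex cone of admissible kernels into itself. Picard iteration in

$$z(t)=e^{-t}z(0)+c\int_0^te^{-(t-u)}R[G_{z(u)}I]\,du$$

then gives a unique global admissible solution. If $T<\infty$, (7) and the form of (11) in $\mathcal H$ give

$$\tfrac12\tfrac d{dt}\|z\|^2=-\|z\|^2+c\langle z*x,x\rangle\le-\|z\|^2+c\|I\|^2/(4\alpha),$$

so solutions are global and bounded. In both cases the responses $x_t=G_{z(t)}I$ are $M$-bounded with one $M$. Taking difference quotients in (12) and using strong continuity, we find that $x_t$ is differentiable in $\mathcal H$, with

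$$\dot x_t=a*x_t,\qquad a=-G_{z(t)}\dot z(t).\tag{15}$$

*The functional.* Fix $y\in\mathcal H$, taking $y=0$ if $T=\infty$. If $T<\infty$, enlarge $M$ so that $y$ is $M$-bounded. Put $w=z(0)-cR[y]$. For a function $F$ of a signal $\xi$, define the average over the past

$$\operatorname{Av}F(\xi)=e^{-t}F(y)+\int_0^te^{-(t-u)}F(x_u)\,du .$$

The weights have total mass one. Writing $x=x_t$, we have

$$z=c\operatorname{Av}R[\xi]+e^{-t}w,\qquad\dot z=c\operatorname{Av}\big(R[x]-R[\xi]\big)-e^{-t}w.\tag{16}$$

Let

$$V(t)=\operatorname{Av}\|x-\xi\|^2 .$$

By (15) and (7),

$$\dot V=-V+2\langle a*x,x\rangle-2\operatorname{Av}\langle x,a^\dagger\xi\rangle.\tag{17}$$

Apply (11) with $f=-\dot z$. The first equation of (16) and inequality (9) give

$$-\langle a,\dot z\rangle\ge\alpha\|a\|^2+\frac c2\operatorname{Av}\|a^\dagger\xi\|^2+e^{-t}q_w(a).$$

The second equation of (16) and (7) give

$$-\langle a,\dot z\rangle=-c\langle a*x,x\rangle+c\operatorname{Av}\langle\xi,a^\dagger\xi\rangle+e^{-t}\langle a,w\rangle .$$

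Use these two relations to eliminate $\langle a*x,x\rangle$ from (17). The terms under the average become

$$-\|x-\xi\|^2-2\langle x-\xi,a^\dagger\xi\rangle-\|a^\dagger\xi\|^2,$$

which is minus a square. Therefore

$$\dot V\le-\operatorname{Av}\|x-\xi+a^\dagger\xi\|^2-\frac{2\alpha}c\|a\|^2+\frac{2e^{-t}}c\big(\langle a,w\rangle-q_w(a)\big).\tag{18}$$

*Decay.* Choose $t_0\ge0$ so that $e^{-t}q_w(a)\ge-\frac\alpha4\|a\|^2$ for $t\ge t_0$. If $T=\infty$, then $w=z(0)$ is admissible and $t_0=0$ will do. If $T<\infty$, it suffices that $e^{-t_0}\sqrt T\|w\|\le\alpha/4$. Also $e^{-t}\langle a,w\rangle\le\frac\alpha4\|a\|^2+e^{-2t}\|w\|^2/\alpha$. For $t\ge t_0$, (18) gives

$$\dot V\le-Q+\frac{2e^{-2t}}{c\alpha}\|w\|^2,\qquad Q=\operatorname{Av}\|x-\xi+a^\dagger\xi\|^2+\frac\alpha c\|a\|^2 .$$

By the triangle and Schwarz inequalities,

$$V^{1/2}\le\big(\operatorname{Av}\|x-\xi+a^\dagger\xi\|^2\big)^{1/2}+M\|a\|\le(1+cM^2/\alpha)^{1/2}Q^{1/2}.$$

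Put $2\kappa=\alpha/(\alpha+cM^2)\le1$. Then $Q\ge2\kappa V$, and integration gives

$$V(t)\le e^{-2\kappa(t-t_0)}\Big(V(t_0)+\frac{2}{c\alpha}\|w\|^2\Big).$$

By (16) and (8), $\|\dot z\|\le2cMV^{1/2}+e^{-t}\|w\|$. Hence

$$\|\dot z(t)\|\le Ke^{-\kappa t}\big(V(t_0)^{1/2}+\|w\|\big),\qquad t\ge t_0,\tag{19}$$

where $K$ depends only on $\alpha,c,M,t_0$. Thus $z(t)$ converges at rate $\kappa$, and its limit is an admissible equilibrium. By (14), any two admissible equilibria have the same response, and so coincide. Taking $M=m/\alpha$ proves (b).

For (a), repeat the argument with $y=x_*$, so that $w=z(0)-z_*$. The numbers $M$ and $t_0$ can be chosen uniformly for $\|z(0)\|\le r$. On $[0,t_0]$, Gronwall's inequality and (12) bound $\|z(t)-z_*\|$ and $\|x_t-x_*\|$ by a constant times $\|w\|$. The same kind of bound follows for $V(t_0)^{1/2}$. Integrating (19) from $t$ to $\infty$ completes the proof. ∎

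**5. The unaveraged network.** We follow the usual comparison of a stochastic recursion with its mean flow [17].

PROOF OF THEOREM 2. Within a trial put $N(s)=\|z(s,\cdot)\|^2+c\varepsilon|x(s)|^2$. The cubic terms contributed by (1) and (2) cancel. Since $2\varepsilon/T\le\alpha$,

$$N'=-\frac{2\varepsilon}T\|z\|^2+2c\varepsilon\big(x\cdot I-\alpha|x|^2\big)\le-\frac{2\varepsilon}TN+\frac{c\varepsilon}\alpha|I|^2 .$$

The local solution given by Picard iteration therefore extends over the whole trial, and

$$\|z_{k+1}\|^2\le e^{-2\varepsilon_k}\|z_k\|^2+c\varepsilon_kb^2/\alpha .$$

Because $1-e^{-2\varepsilon_k}\ge\varepsilon_k$, it follows that $\|z_k\|^2\le r^2=\max(\|z_0\|^2,cb^2/\alpha)$. Below, constants may depend on $r,b,T,\alpha,c$ and the law of $I$, but not on $k$ or the rates.

The kernels are also bounded within trials, and so is $x$, by Gronwall's inequality. By (2), the kernel moves by $O(\varepsilon_k)$ during trial $k$. Thus $x$ is uniformly within $O(\varepsilon_k)$ of the response with the kernel frozen at $z_k$. Integrating (2), we obtain

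$$z_{k+1}=z_k+\varepsilon_k\big(-z_k+cR[G_{z_k}I]+\eta_k\big)+O(\varepsilon_k^2).$$

Here the expectation in $R$ is over a fresh input, and the $\eta_k$ are uniformly bounded martingale differences in $\mathcal K$.

By Theorem 1(a), there is $t_1\ge1$ such that the flow of (4), started in the ball of radius $r$, has at least halved the distance to $z_*$ at every time $t\ge t_1$. Divide the trials into consecutive blocks $B_0,B_1,\dots$, each with $\sum_{B_p}\varepsilon_k\in[t_1,t_1+1]$. On each block, compare $z_k$ with the solution of (4) that starts from the same kernel. By the discrete Gronwall inequality their distance, up to and including the start of the next block, is at most

$$\delta_p=K\Big(\max_{l\in B_p}\Big\|\sum_{k\in B_p,\,k\le l}\varepsilon_k\eta_k\Big\|+\sum_{k\in B_p}\varepsilon_k^2\Big).$$

Doob's inequality gives $\mathbb E\,\delta_p^2\le K'\sum_{B_p}\varepsilon_k^2$. Let $e_p$ be the distance to $z_*$ at the start of $B_p$. Then $e_{p+1}\le\frac12e_p+\delta_p$, and throughout $B_p$ the distance is at most $K''e_p+\delta_p$.

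In case (a), $\sum\mathbb E\,\delta_p^2<\infty$. Hence $\delta_p\to0$ and $e_p\to0$ almost surely. In case (b), $\mathbb E\,\delta_p^2=O(\varepsilon)$, so $(\mathbb E\,e_p^2)^{1/2}\le2^{-p}e_0+O(\varepsilon^{1/2})$. Since $k\in B_p$ implies $p\ge\varepsilon k/(t_1+1)-1$, the stated bound follows. ∎

**6. Energy and entropy.**

PROOF OF THEOREM 3. For matrix functions of $\omega$ write $\|B\|_p=\big(\int\operatorname{tr}(BB^*)^{p/2}\big)^{1/p}$. These norms satisfy Hölder's inequality. Put

$$\rho=\operatorname{Re}\hat z_*,\qquad N=\int\operatorname{tr}\rho^2,\qquad W=D\rho^{1/2}.$$

By (10), $\rho=\frac c2S_{x_*}$, and so $WW^*=\frac c2S$ by (5). The extension of $z_*$ to negative lags by transposition has transform $2\rho$, whence $\|\hat z_*\|_2^2=2N$. Moreover,

$$\frac c2\,\mathcal E=\operatorname{Re}\int\operatorname{tr}(D\rho)=\alpha\int\operatorname{tr}\rho+N\ge N.\tag{20}$$

Hölder's inequality and (20) give

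$$\frac c2\,\mathcal E=\operatorname{Re}\int\operatorname{tr}(W\rho^{1/2})\le\|W\|_{4/3}\,N^{1/4}\le\|W\|_{4/3}\Big(\frac c2\,\mathcal E\Big)^{1/4}.$$

Therefore

$$(c\mathcal E/2)^3\le\|W\|_{4/3}^4=(cP/2)^2\,2^{h(\sigma)},$$

which is the upper bound.

For the lower bound, let $\chi$ be the indicator of a bounded frequency interval with $J=\int\chi\operatorname{tr}\sigma^{2/3}>0$. The number $K=\|\chi(D-\hat z_*)\|_2$ is finite and independent of $P$. Since $\frac34=\frac12+\frac14$,

$$(cP/2)^2J^3=\|\chi W\|_{4/3}^4\le\|\chi D\|_2^4\,\|\rho^{1/2}\|_4^4\le\big(K+\sqrt{2N}\big)^4N .$$

As $P\to\infty$ this forces $N\to\infty$, so the right side is $(4+o(1))N^3$. By (20), $N^3\le(c\mathcal E/2)^3$. Hence

$$\liminf_{P\to\infty}c\,\mathcal E^3/P^2\ge J^3/2 .$$

As the interval increases to $\mathbb R$, $J^3$ increases to $2^{h(\sigma)}$. ∎

PROOF OF PROPOSITION 3. Let $\bar x$ be the equilibrium response of the one-cell system with input $C$ and gain $c\Omega$, and put $\zeta=cR[\bar x]$. Then $x=\theta\bar x$ and $z=\theta\theta^{\mathsf T}\zeta$ satisfy (3) and $z=cR[x]$. By uniqueness they are $x_*$ and $z_*$. Since $C\neq0$, we have $\bar x\ne0$. Also $\zeta\ne0$, because $R[\bar x]$ is continuous and $R[\bar x](0)=\|\bar x\|^2$.

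Now consider two one-cell equilibria with input $C$, gains $\gamma<\tilde\gamma$, and responses $x,\tilde x$. If $\|\tilde x\|\ge\|x\|$, then (13) with $w=0$ forces $\tilde x=x$ and $a=0$. The two kernels are then equal, so $(\tilde\gamma-\gamma)R[x]=0$, which is impossible. Thus $\|\bar x\|$ strictly decreases as $c\Omega$ increases. ∎

**7. Long trials, stored patterns, and a single lag.**

PROOF OF PROPOSITION 1. Let $z_*$ be the equilibrium for $T=\infty$, and let $D$ be formed from it. Extend $I_T$ by zero, and let $S_T$ be its spectrum. In case (i), $S$ is bounded and $S_T=S$ for large $T$. In case (ii), $S_T$ is a Fejér mean of $S$. In both cases $S_T\le m^2\mathbf 1$, and $S_T\to S$ in $L^1$ and $L^2$.

The response $v_T=G_{z_*}I_T$ on the whole line vanishes for $s<0$ and has spectrum $D^{-1}S_T(D^{-1})^*$. Consequently $cR[v_T]\to z_*$ both uniformly and in $L^2$, and $\langle I_T,v_T\rangle\to\mathcal E$.

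Let $y_T$ be $v_T$ cut off at time $T$. We claim that $\|v_T-y_T\|\to0$. This is clear in case (i). In case (ii), $v_T=g*I_T$, where

$$g=g_0-G_{z_*}(z_**g_0)\in\mathcal K,\qquad g_0(\tau)=e^{-\alpha\tau}\mathbf 1 .$$

The bound on the spectral density gives

$$\|v_T-y_T\|^2\le\frac{m^2}T\int_T^\infty\!\!\int_0^T|g(s-u)|^2du\,ds=m^2\int_0^\infty\min(\tau/T,1)\,|g(\tau)|^2d\tau\to0 .$$

On $[0,T]$, $y_T$ is the response to $I_T$ for the restriction of $z_*$. For a kernel $a$ supported in $[0,T]$, causality and (7) give

$$\langle a,R[v_T]-R[y_T]\rangle=\langle a*v_T,v_T-y_T\rangle\le(m/\alpha)\|a\|\,\|v_T-y_T\| .$$

Hence $w_T=z_*-cR[y_T]$ has norm tending to zero in $L^2[0,T]$. The constant in (14) does not depend on $T$, so the equilibrium response $x^T$ for trials of length $T$ satisfies $\|x^T-y_T\|\to0$. Thus $\|x^T-v_T\|\to0$. The norms of $I_T$ and $v_T$ are bounded, and

$$|R[x](\tau)-R[v](\tau)|\le\|x-v\|(\|x\|+\|v\|)$$

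for any two signals. Both assertions follow. ∎

PROOF OF PROPOSITION 2. Formula (6) follows from (5) and (10). The rest is the standard uniqueness argument of vectorial phase retrieval; compare [18].

Let $I,J$ be two patterns of the stated kind with $\hat I\hat I^*=\hat J\hat J^*$. The entire functions $\hat I_i\hat J_j-\hat I_j\hat J_i$ vanish on the real axis, and hence everywhere. Neither vector $\hat I$ nor $\hat J$ has a zero. Therefore $\hat I=f\hat J$, where $f$ is entire and has no zeros, and $|f|=1$ on the real axis.

As an entire quotient of functions of order at most one, $f$ has order at most one. Hadamard's theorem gives $f(\omega)=f(0)e^{-i\omega s_0}$ with $s_0$ real. Finally $f(0)=\pm1$, because $\hat I(0)$ and $\hat J(0)$ are real. ∎

PROOF OF PROPOSITION 4. Take a smooth $\varphi\ne0$ supported in $(0,1)$, and put

$$x_0(s)=\varphi(s)-2\varphi(s-2),\qquad I=x_0'+\alpha x_0,\qquad\psi=G_0x_0 .$$

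Write $f(\zeta)=R[x](1)$, a smooth function of $\zeta$. At $\zeta=0$ we have $x=x_0$ and $\partial_\zeta x(s)=-\psi(s-1)$. Thus $f(0)=0$, and

$$f'(0)=-\int_0^2\psi x_0\,ds-\int_0^1\psi(s)x_0(s+2)\,ds=\int_0^1\psi\varphi\,ds=\tfrac12\psi(1)^2+\alpha\int_0^1\psi^2ds>0 .$$

If $cf'(0)>1$, the equilibrium $\zeta=0$ repels. Multiplying the equation for $x$ by $x$ gives $\zeta f(\zeta)\le\|I\|^2/(4\alpha)$, so all solutions of the scalar equation for $\zeta$ are bounded. Those starting slightly above zero have a positive limit, and those starting slightly below have a negative limit. ∎

Theorems 1 and 3 also hold when fixed paths of either sign are present. Add $\sum_kp_{ki}x_k(s-\tau_{ki})$ to the right side of (1), with arbitrary lags $\tau_{ki}\ge0$, and suppose that the matrix $(|p_{ki}|)$ has operator norm $\beta<\alpha$. The new term is a causal convolution of norm at most $\beta$. Lemma 2, and with it Lemma 3 and §4, therefore hold with $\alpha-\beta$ in place of $\alpha$. The proof of Theorem 3 needs only that $\operatorname{Re}D\ge\rho$ and that $D-\hat z_*$ be locally bounded independently of $P$, and both remain true.
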